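# Deciding Universal Almost Sure Termination of Noise-Affine Loops with Polynomial Guards and Regular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prob-solvable loops are probabilistic programs with triangular polynomial updates. Automated analyses of their almost sure termination (AST) rest on sufficient conditions. We give a decision procedure for AST on all real inputs under two assumptions. First, the updates are affine in the noise and the random variables, with coefficients that are arbitrary polynomials in the deterministic variables. Second, the noise is regular: it is centered and has a positive density with exponential tails and finite Fisher information, as Gaussian and Laplace noise do. The guard is any Boolean combination of polynomial inequalities, in any number of variables. The verdict is the same for all regular noise distributions. The procedure rests on a geometric criterion that determines which time-dependent semialgebraic sets are visited infinitely often by random walks, their iterated sums and stationary linear processes, taken jointly. We also prove that AST becomes undecidable if the noise is replaced by fair coins, if updates may be quadratic in Gaussian noise, or if a single input is prescribed. In particular, AST and positive AST are undecidable for the loops of Moosbrugger, Bartocci, Katoen and Kovács, already with linear updates.

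**Keywords:** Probabilistic programs · Almost sure termination · Decidability · Semialgebraic sets · Recurrence

## 1 Introduction

**Termination of deterministic loops.** Termination is undecidable for general programs, but several classes of single loops admit complete methods. Tiwari [26] decided termination of linear loops on all real inputs. Frohn, Hark and Giesl [8] did so for triangular polynomial updates in which each variable depends linearly on itself, under arbitrary polynomial guards. Their method computes a closed form of the run and determines the eventual truth value of the guard.

**Termination of Prob-solvable loops.** Adding randomness to such triangular loops gives the Prob-solvable loops of [1]. A loop is *almost surely terminating* (AST) if it stops with probability one. It is *positively* AST (PAST) if its expected runtime is finite. Moosbrugger, Bartocci, Katoen and Kovács [21] automated four martingale proof rules for these loops in the tool Amber, and later added continuous distributions [22]. Their analysis uses the guard polynomial as the witness and may return no answer. This leaves a basic question: *does the decidability of triangular polynomial loops survive randomness?*

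```
(a) while x² + y² > 1:            (b) while y² > k:
        x := x + ξ¹                       k := k + 1
        y := y + ξ²                       x := x + ξ¹
                                          y := y + x

(c) while k⁴x⁴ + y⁴ > k⁵:         (d) while k⁴x⁴ + y⁴ > k⁵:
        k := k + 1                        k := k + 1
        x := x + ξ¹                       x := x + ξ¹
        y := y + k·ξ²                     u := u + ξ²
                                          y := y + u
```

*Fig. 1. Each iteration draws two fresh standard Gaussians ξ¹ and ξ² (superscripts on ξ are indices). Loops (a), (b) and (c) are AST on all real inputs. Loop (d) is not, and neither is (b) with the guard y⁴ > k.*

**Why polynomial guards are hard.** The states that falsify a polynomial guard can form a thin, curved and moving set. Termination then depends on events whose probability tends to zero. Figure 1a terminates because planar random walks are recurrent, and its analogue in three dimensions does not.

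Figures 1c and 1d show a subtler effect. Start both at zero and ignore the guard. After every number of iterations, $(k,x,y)$ has the same distribution in the two loops, so all moments of the guard polynomial agree. Yet almost surely (c) falsifies its guard infinitely often and (d) only finitely often.

**Our approach.** We rescale the run and locate the points near which the guard is falsified infinitely often *in expectation*. These points form a computable semialgebraic set. The run really falsifies the guard infinitely often in exactly two situations. Either the set is large enough to be crossed, as in Figure 1b, or it can be reached by steering two random walk coordinates, as in Figures 1a and 1c. Both conditions are first-order statements about the reals.

**Main contributions.**

1. A closed form for the runs of *noise-affine* loops, in which randomness enters the updates affinely (Section 3).
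2. A necessary and sufficient recurrence criterion for semialgebraic sets under *regular* noise, such as Gaussian noise (Theorem 1, Section 4).
3. A decision procedure for AST on all real inputs, for noise-affine loops with regular noise and arbitrary polynomial guards (Theorem 2, Section 5). If every random variable has its own additive noise term, AST on a single algebraic input is decidable too.
4. Undecidability when the noise consists of coins, when the updates are quadratic in the noise, or when one input of a general noise-affine loop is prescribed (Theorem 3, Section 6).

To our knowledge, this is the first decision procedure for AST that allows arbitrary polynomial guards over any number of unbounded random variables.

## 2 Preliminaries

We write $\mathbb A$ for the real algebraic numbers and $\operatorname{vol}$ for Lebesgue measure. The space $\mathbb R^0$ is a point of volume one. The letters $c,C$ denote positive constants that may change between occurrences and never depend on time indices.

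### 2.1 Programming Model

**Definition 1 (Loop).** A loop over real variables $x_{(1)},\dots,x_{(M)}$ consists of a guard $\mathcal G$ and a body. The guard is a Boolean combination of polynomial inequalities over $\mathbb A$. The body draws a fresh vector $\xi=(\xi^1,\dots,\xi^h)$ with independent coordinates and then executes, for $j=1,\dots,M$,
$$x_{(j)}:=a_jx_{(j)}+P_j(x_{(1)},\dots,x_{(j-1)},\xi).$$
Here $a_j\in\mathbb A$, $a_j\ge0$, and $P_j$ is a polynomial over $\mathbb A$.

The loop is *noise-affine* if its variables can be divided into *deterministic* and *random* ones as follows. For a deterministic variable, $P_j$ contains only deterministic variables. For a random variable, $P_j$ has total degree at most one in the random variables and $\xi$.

By adding unused noise coordinates, we assume $h\ge2$.

**Definition 2 (Regular noise).** The noise is *regular* if each $\xi^i$ has mean zero and a density $\phi$ such that

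- $0<\phi(t)\le Ce^{-c|t|}$ for all $t\in\mathbb R$, and
- $\sqrt\phi$ is locally absolutely continuous with square-integrable derivative.

Centered Gaussian, Laplace and logistic laws are regular. So is the sum of a centered finitely supported variable and an independent centered Gaussian. A nonzero algebraic mean can be moved into the polynomials $P_j$.

**Remark 1 (Probabilistic choice).** Consider a choice $x:=ax+P\ [p]\ ax+P'$ in the syntax of [21]. It equals
$$x:=ax+pP+(1-p)P'+(P-P')\xi$$
for a centered coin $\xi$. This is noise-affine if $P$ is affine in the random variables and $P-P'$ is deterministic. A coin is not regular, but it becomes regular after adding a Gaussian of any variance $\varepsilon>0$. Our procedure decides the perturbed loop, and its verdict does not depend on $\varepsilon$.

### 2.2 Termination

The *free run* $(X_n)_{n\ge0}$ on an input $\iota\in\mathbb R^M$ starts at $X_0=\iota$ and executes the body forever, ignoring the guard. Iteration $n$ uses the noise vector $\xi_n$.

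**Definition 3 (Termination and recurrence).** The loop is *AST on* $\iota$ if the first time at which $X_n$ falsifies $\mathcal G$ is almost surely finite. It is *PAST on* $\iota$ if this time has finite expectation. The input $\iota$ is *recurrent* if almost surely $X_n$ falsifies $\mathcal G$ for infinitely many $n$.

A set $I\subseteq\mathbb R^M$ is *inductive* if the body maps $I$ into $I$ for every value of the noise. The main case is $I=\mathbb R^M$, which gives *universal* AST.

**Lemma 1.** *A loop is AST on all inputs in an inductive set $I$ if and only if all inputs in $I$ are recurrent.*

*Proof.* Recurrence implies AST. If $\iota\in I$ is not recurrent, then for some $N$ the guard holds at all times $n\ge N$ with positive probability. By the Markov property, the loop is not AST on some value of $X_N$, and this value lies in $I$. ∎

### 2.3 Tools from Geometry and Probability

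We use the basic theory of semialgebraic sets freely [2, 6]. This includes effective quantifier elimination, dimension theory, semialgebraic choice, and uniform bounds on the number of components in a family. A semialgebraic set has positive volume if and only if it has nonempty interior. We also need six published results.

- **(T1) Growth** [6]. For a semialgebraic function $g(p,\nu)$ there is a finite set of rationals with the following property. For each $p$, as $\nu\to\infty$, either $g(p,\nu)$ is eventually zero or it is asymptotic to a nonzero multiple of $\nu^q$ with $q$ in this set.
- **(T2) Puiseux expansion with parameters** [23]. Let $g$ be bounded and semialgebraic on $(\nu_0,\infty)\times U$, with $U$ open and nonempty. There are an open box $U'\subseteq U$, an integer $b\ge1$ and $\tau_0>0$ such that $g(\tau^{-b},u)$, for $0<\tau<\tau_0$, extends analytically to $(-\tau_0,\tau_0)\times U'$.
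- **(T3) Covering** [29, Cor. 5.7]. Let $V$ be semialgebraic of dimension at most $k$, and let $0<\varepsilon\le R$. The part of $V$ in any ball of radius $R$ is covered by $C_V(R/\varepsilon)^k$ balls of radius $\varepsilon$.
- **(T4) Sublevel sets** [4]. Let $p\ne0$ be a polynomial in $k$ variables of degree at most $e\ge1$, with largest absolute coefficient $\|p\|$. For $R\ge1$, the set $\{z\in[-R,R]^k:|p(z)|\le\varepsilon\}$ has volume at most $C_{k,e}R^k(\varepsilon/\|p\|)^{1/e}$.
- **(T5) Projections** [24]. Suppose a random vector has independent coordinates with densities at most $K$. Its orthogonal projection onto any $k$-dimensional subspace has density at most $(CK)^k$, where $C$ is absolute.
- **(T6) Second moments** [16]. If $\sum_n\mathbb P(E_n)=\infty$, then
$$\mathbb P(E_n\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\big(\sum_{n\le N}\mathbb P(E_n)\big)^2}{\sum_{n,m\le N}\mathbb P(E_n\cap E_m)}.$$

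## 3 Closed Forms for Noise-Affine Loops

In Sections 3–5 the loop is noise-affine and the noise is regular. We extend the noise to an i.i.d. sequence $(\xi_k)_{k\in\mathbb Z}$.

### 3.1 Diffusive and Stationary Coordinates

For $J\ge0$, the *diffusive coordinates* are $D_n=(D_n^0,\dots,D_n^J)\in\mathbb R^d$, where $d=h(J+1)$ and
$$D_n^l=n^{-l-1/2}\sum_{k=1}^n(n-k)^l\xi_k .$$
We call the $h$ coordinates of the block $D^0$ *horizontal*. They span a subspace $H\subseteq\mathbb R^d$.

Let $\mathcal R$ be the ring of rational functions in $\mathbb A(T)$ whose poles lie in $[0,\infty)\setminus\{1\}$. Each $f\in\mathcal R^h$ has a Laurent expansion $\sum_{r\in\mathbb Z}f_rT^r$ on the unit circle, with exponentially decaying coefficients. Put
$$[f]_n=\sum_{r\in\mathbb Z}f_r\cdot\xi_{n+r},\qquad\text{so that}\quad[Tf]_n=[f]_{n+1}.$$
For linearly independent $f^1,\dots,f^s\in\mathcal R^h$, the *stationary coordinates* are $S_n=([f^1]_n,\dots,[f^s]_n)$. Their covariance is nonsingular and independent of $n$. We write $Z_n=(D_n,S_n)$.

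Finally, let $\mathcal E$ be the ring of finite sums $\sum_\lambda p_\lambda(\iota,n)\lambda^n$, with $0<\lambda\in\mathbb A$ and polynomials $p_\lambda$ over $\mathbb A$.

**Lemma 2 (Closed form).** *From the program text one can compute $J$, $f^1,\dots,f^s$, an index $n_0$, and an expression for each coordinate of $X_n$, valid for $n\ge n_0$, as an $\mathcal E$-linear combination of $1$ and the coordinates of $\sqrt nD_n$, $S_n$ and $S_0$, after multiplying the block $D_n^l$ by $n^l$.*

*Proof.* Put $V_n^l=\sum_{k=1}^nk^l\xi_k$. Let $\mathcal M$ consist of the processes that, from a known index on, are $\mathcal E$-linear combinations of $1$, coordinates of the $V_n^l$, and terms $[f]_n$ and $[f]_0$. This is an $\mathcal E$-module closed under time shifts. We show by induction along the body that deterministic variables eventually lie in $\mathcal E$ and random variables lie in $\mathcal M$.

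A variable satisfies $Y_{n+1}-aY_n=F_n$, where $F$ lies in $\mathcal E$ or $\mathcal M$, respectively. The case $a=0$ is immediate. For $a>0$ it suffices to find one solution $Y^*$ in the required class, valid from some index $n_1$. Indeed,
$$Y_n=Y_n^*+a^{n-n_1}(Y_{n_1}-Y^*_{n_1}),$$
and the bracket is an $\mathbb A[\iota]$-linear combination of $1$ and terms $[f]_0$. For a deterministic variable it is a polynomial in $\iota$.

We treat the summands of $F$ separately. For $e\in\mathcal E$, the method of undetermined coefficients gives $e'\in\mathcal E$ with $e'(n+1)-ae'(n)=e(n)$. This handles $e(n)$ and $e(n)[f]_0$. For $e(n)V_n^l$, the candidate $e'(n)V_n^l$ leaves the error $e'(n+1)(n+1)^l\xi_{n+1}$. So only summands $n^l\lambda^n[f]_n$ remain.

If $\lambda\ne a$, take $n^l\lambda^n[g]_n$ with $g=f/(\lambda T-a)$. If $\lambda=a$, write $f=Tf(1)+\lambda(T-1)g$ with $g\in\mathcal R^h$, and take
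$$n^l\lambda^n[g]_n+\lambda^{n-1}f(1)\cdot V_n^l.$$
In both cases the error consists of summands of the same form with smaller $l$. Induction on $l$ gives $Y^*$.

Now choose a basis of the span of the finitely many $f$ that occur. Expanding $k^l=(n-(n-k))^l$ expresses $V_n^l$ through the $n^{j+1/2}D_n^j$. ∎

**Example 1.** For $x:=2x+\xi$ we get $X_n=2^n(\iota+S_0)-S_n$, where $S_n=\sum_{r\ge1}2^{-r}\xi_{n+r}$. The vector $S_0$ records randomness whose effect never fades.

### 3.2 Density Bounds

For $1\le n<m$ put $t=(m-n)/m$ and $\Delta_{n,m}^l=(m-n)^{-l-1/2}\sum_{k=n+1}^m(m-k)^l\xi_k$. The binomial theorem gives
$$D_m=\Phi_tD_n+\Theta_t\Delta_{n,m},\tag{1}$$
where
$$(\Phi_tx)^l=\sum_{j\le l}\binom ljt^{l-j}(1-t)^{j+1/2}x^j,\qquad(\Theta_t\delta)^l=t^{l+1/2}\delta^l.$$
As $t\to0$ we have $\Phi_t=\mathrm{Id}+tK+O(t^2)$, with $(Kx)^l=lx^{l-1}-(l+\frac12)x^l$. In particular,
$$H+KH+\dots+K^JH=\mathbb R^d.\tag{2}$$
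Thus horizontal coordinates move by about $\sqrt t$, and all other diffusive coordinates move by about $t$.

**Lemma 3 (Densities).** *There is $k_0$ such that the following hold.*

1. *For all $1\le n<m$ and $r\ge0$, $\ \mathbb P(|Z_n|>r)+\mathbb P(|\Delta_{n,m}|>r)\le Ce^{-cr}$.*
2. *If $n\ge k_0$, then $Z_n$ has density at most $C$. If also $m-n\ge k_0$, then $(Z_n,\Delta_{n,m},S_m)$ has density at most $Ce^{-c|\delta|}$ at $(z,\delta,\zeta)$.*
3. *For every $R$ there is $c_R>0$ such that, for large $n$, the density of $Z_n$ is at least $c_R$ almost everywhere on $[-R,R]^{d+s}$.*

*Proof.* Let $Y,Y'$ be vectors of fixed dimensions whose coordinates are linear forms in the noise with summable coefficients. Assume $\operatorname{Cov}Y\ge c\,\mathrm{Id}$ and $\operatorname{Cov}Y'\le C\,\mathrm{Id}$. We claim that, for Borel sets $B$,
$$\mathbb Ee^{c|Y'|}\le C,\qquad\mathbb E\big(e^{c|Y'|};\,Y\in B\big)\le C\operatorname{vol}B.\tag{3}$$

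It suffices to replace $c|Y'|$ by a linear form $\langle b,\xi\rangle$ with $\|b\|_2$ small. Centering and exponential tails give $\mathbb Ee^{\langle b,\xi\rangle}\le e^{C\|b\|_2^2}$. Reweight the probability by $e^{\langle b,\xi\rangle}$ and normalize. The noise coordinates remain independent, with uniformly bounded densities. Choose finitely many of them that carry at least half of $\operatorname{Cov}Y$, condition on the others, and apply (T5). This proves (3), and part 1 follows.

The covariance of $D_n$ tends to the tensor product of the Hilbert matrix $(1/(l+l'+1))_{l,l'}$ with $\operatorname{Cov}\xi$, which is nonsingular. The vector $\Delta_{n,m}$ is independent of $D_n$ and has the law of $D_{m-n}$. The coefficients of $D_n$ are $O(n^{-1/2})$, those of $\Delta_{n,m}$ are $O((m-n)^{-1/2})$, and those of $S_n$ decay exponentially away from time $n$. Hence all cross-covariances among $D_n,S_n,\Delta_{n,m},S_m$ tend to zero as $\min(n,m-n)\to\infty$. Part 2 now follows from (3).

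For part 3, choose a vector $\eta$ of $s$ scalar noises, at fixed offsets from $n$, such that $S_n=W\eta+S'$ with $W$ invertible and $S'$ independent of $\eta$. There is a matrix $W_n=O(n^{-1/2})$ such that $D'=D_n-W_nS_n$ does not involve $\eta$. This shear preserves volume and tends to the identity, so it suffices to treat $(D',S_n)$.

The coefficients of $D'$ are $O(n^{-1/2})$, so $D'$ converges in law to a nonsingular Gaussian. A regular density has integrable derivative, so its Fourier transform is $O(1/|u|)$. Together with the expansion at zero, this gives $|\hat\phi(u)|\le(1+cu^2)^{-1/2}$ for all $u$. By concavity of $\log(1+\cdot)$, the characteristic function of $D'$ at $\theta$ has modulus at most $(1+C|\theta|^2/n)^{-cn}$. This bound decreases in $n$ and is eventually integrable. By Fourier inversion, the density of $D'$ converges uniformly to the Gaussian density.

So the density of $D'$ is eventually at least some $2c_1>0$ on $[-R,R]^d$. By (3), for a large fixed $R'$ and all Borel $B\subseteq[-R,R]^d$,
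$$\mathbb P(D'\in B,\ |S'|\le R')\ge c_1\operatorname{vol}B.$$
Condition on all noise except $\eta$. On the event $|S'|\le R'$, the density of $S_n$ on $[-R,R]^s$ is bounded below, because $\eta$ has a continuous positive density. Part 3 follows. ∎

### 3.3 Tail Events

A *tail set* is a Borel set of sequences in $\mathbb R^{d+s}$ that is invariant under changing finitely many terms. The next lemma allows us to treat $S_0$ as a parameter.

**Lemma 4 (Zero-one law and decoupling).**

1. *For every tail set $\mathcal T$, $\ \mathbb P(Z\in\mathcal T)\in\{0,1\}$.*
2. *Let $(\mathcal T_w)_{w\in\mathbb R^s}$ be a jointly Borel family of tail sets. Then $\mathbb P(Z\in\mathcal T_{S_0})=0$ if and only if $\mathbb P(Z\in\mathcal T_w)=0$ for almost every $w$.*

*Proof.* Let $\mathcal V$ be the finite-dimensional space of sequences $\mathbb Z\to\mathbb R^h$ whose coordinates are linear combinations of

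- $k^l\mathbf 1_{k\ge1}$ with $l\le J$, and
- $k^l\mu^k$, where $1/\mu\in(0,1)$ is a pole of some $f^j$ of order greater than $l$.

On any fixed finite set of times $k$, the coefficients of $Z_n$ agree with elements of $\mathcal V$ once $n$ is large. Let $\mathcal N$ be the space of finitely supported sequences orthogonal to $\mathcal V$. Adding an element of $\mathcal N$ to the noise therefore changes only finitely many $Z_n$.

The space $\mathcal N$ is dense in $\ell^2$. Indeed, a sequence orthogonal to $\mathcal N$ lies in $\mathcal V$ by linear algebra, and no nonzero element of $\mathcal V$ tends to zero as $k\to+\infty$.

(1) Regularity gives $\|\sqrt\phi-\sqrt{\phi(\cdot-a)}\|_2\le C|a|$. Squared Hellinger distance is subadditive over products. So for finitely supported $b$, the laws of $\xi$ and $\xi+b$ are within $C\|b\|_2$ in total variation.

Let $\chi(\xi)$ be the indicator of $Z\in\mathcal T$. Approximate $\chi$ in $L^1$ by bounded Lipschitz functions of finitely many coordinates. With the total variation bound, this gives $\mathbb E|\chi(\xi+b)-\chi(\xi)|\to0$ as $\|b\|_2\to0$. This expectation depends only on $b$ modulo $\mathcal N$. By density, it vanishes for every finitely supported $b$. By Fubini's theorem, $\chi$ is then independent of every finite set of noise coordinates. Hence it is almost surely constant.

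(2) The linear map from $\ell^2$ to $\mathbb R^s$ that defines $S_0$ is onto, and so is its restriction to the dense subspace $\mathcal N$. Thus a finitely supported shift can add any given $w$ to $S_0$ while preserving the tail of $Z$. Such shifts preserve null sets, because the densities are positive. So the numbers $\mathbb P(Z\in\mathcal T_{S_0+w})$ vanish either for all $w$ or for none. By Fubini's theorem and translation invariance, their integral over $w$ equals $\int\mathbb P(Z\in\mathcal T_w)\,dw$. ∎

## 4 A Complete Criterion for Recurrence

Let $(A_\nu)_{\nu\ge1}$ be a semialgebraic family of subsets of $\mathbb R^{d+s}$, with real coefficients. We determine whether $Z_n\in A_n$ infinitely often.

**Definition 4 (Heavy points).** A point $z\in\mathbb R^{d+s}$ is *heavy* if $\sum_n\operatorname{vol}(A_n\cap Q)=\infty$ for every open cube $Q$ centered at $z$. The *heavy set* $L\subseteq\mathbb R^d$ is the projection of the set of heavy points to the diffusive coordinates.

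**Theorem 1 (Recurrence criterion).** *Assume regular noise. Almost surely $Z_n\in A_n$ for infinitely many $n$ if one of the following holds.*

- **(R1)** *Deleting some coordinate maps $L$ onto a set with nonempty interior in $\mathbb R^{d-1}$.*
- **(R2)** *Deleting some two horizontal coordinates maps $L$ onto a set with nonempty interior in $\mathbb R^{d-2}$.*

*If neither holds, then almost surely $Z_n\in A_n$ for only finitely many $n$.*

### 4.1 Computing the Heavy Set

Volume is not a semialgebraic function of parameters, so we use a substitute. For bounded semialgebraic $B\subseteq\mathbb R^k$ define $v(B)$ by recursion. If $k=0$, put $v(B)=\operatorname{vol}B$. Otherwise let $B(y)$ be the section with first coordinate $y$, and put
$$v(B)=\sup\{\ell r:\ \ell>0,\ r\ge0,\ \exists g\ \forall y\in(g,g+\ell):\ v(B(y))\ge r\}.$$
This is a first-order definition. On a semialgebraic family, $v$ is therefore a semialgebraic function, and a formula for it is computable from one for the family.

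**Lemma 5 (Volume gap).** *Let $B_{p,\nu}\subseteq\mathbb R^k$ be a semialgebraic family such that $\bigcup_\nu B_{p,\nu}$ is bounded for each $p$.*

1. *For each $\theta\in(0,1)$ there is $C$ such that every member $B\subseteq[-R,R]^k$ satisfies*
$$v(B)\le\operatorname{vol}B\le CR^{k\theta}v(B)^{1-\theta}.$$
2. *There is $\gamma>0$ such that, for each $p$, either $v(B_{p,\nu})\ge c_p/\nu$ eventually for some $c_p>0$, or $v(B_{p,\nu})\le\nu^{-1-\gamma}$ eventually. The series $\sum_n\operatorname{vol}B_{p,n}$ diverges in the first case and converges in the second.*

*Proof.* (1) We use induction on $k$. The lower bound follows from Fubini's theorem. For $r>0$, the set $\{y:v(B(y))\ge r\}$ has a uniformly bounded number of components, each of length at most $v(B)/r$. Hence
$$\int v(B(y))^{1-\theta}dy\le\int_0^\infty r^{-\theta}\min\{2R,\,Cv(B)/r\}\,dr\le CR^\theta v(B)^{1-\theta}.$$
Applying the induction hypothesis to the sections gives the upper bound.

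(2) Apply (T1) to $v(B_{p,\nu})$ and choose $\gamma$ so that no exponent lies in $[-1-\gamma,-1)$. The statement about the series follows from part 1 with small $\theta$. ∎

Let $Q(z,\varepsilon)$ be the open cube with center $z$ and radius $\varepsilon$. By Lemma 5, $z$ is heavy if and only if
$$\forall\varepsilon>0\ \exists c>0\ \exists\nu_0\ \forall\nu\ge\nu_0:\quad v\big(A_\nu\cap Q(z,\varepsilon)\big)\ge c/\nu.\tag{4}$$
So $L$ is semialgebraic, effectively and uniformly in any parameters of $A$.

### 4.2 Proof of Theorem 1: Finitely Many Visits

Assume that (R1) and (R2) both fail.

*Step 1: Late visits occur close to $L$.* For $r\ge1$ let
$$\Omega_r=\{z=(x,\zeta):|z|\le r,\ \operatorname{dist}(x,L)\ge1/r\},$$
where the distance to the empty set is infinite. This set is compact and contains no heavy point, so $\sum_n\operatorname{vol}(A_n\cap\Omega_r)<\infty$. By Lemma 5 there is $\gamma>0$, independent of $r$, such that $v(A_\nu\cap\Omega_r)\le\nu^{-1-\gamma}$ for all $\nu$ beyond a threshold. The infimum of these thresholds is semialgebraic in $r$, so it grows at most polynomially.

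We may therefore take $r=n^\alpha$ for a small fixed $\alpha\in(0,\frac12)$ and all large $n$. Lemma 5(1) with small $\theta$ gives $\sum_n\operatorname{vol}(A_n\cap\Omega_{n^\alpha})<\infty$. By Lemma 3 and the Borel–Cantelli lemma, almost surely for all large $n$,
$$Z_n\in A_n\ \Longrightarrow\ \operatorname{dist}(D_n,L)<n^{-\alpha}.\tag{5}$$

*Step 2: Splitting $L$.* Since (R1) fails, $\dim L\le d-2$. Let $\pi:\mathbb R^d\to\mathbb R^{d-h}$ delete all horizontal coordinates. Consider the points over which the fiber of $L$ is nonempty of dimension at least $h-2$. They form a null set. Otherwise, deleting one fixed pair of horizontal coordinates would leave fibers of positive volume over a set of positive volume, which gives (R2).

So these points lie in the zero set of a nonzero polynomial $P$. Put $Y=\{x:P(\pi x)=0\}$, $L_1=L\setminus Y$ and $L_2=L\cap Y$. Then
$$\dim L_1\le d-3,\qquad\dim L_2\le d-2,\qquad\dim Y\le d-1,\qquad Y+H=Y.$$
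A negative dimension means that the set is empty.

*Step 3: Both pieces are avoided.* Let $N$ be a power of two, $\varepsilon=N^{-\alpha}$ and $\Lambda=\log^2N$. By Lemma 3(1), almost surely for all large $N$ we have $|D_n|,|\Delta_{n,m}|\le\Lambda$ whenever $N\le n<m\le2N$. On this event, (1) gives
$$|D_m-D_n|\le C\Lambda\sqrt t,\qquad|\pi D_m-\pi D_n|\le C\Lambda t.\tag{6}$$

For $L_1$, place a grid of spacing $\lceil\varepsilon^2N\rceil$ in $[N,2N)$, starting at $N$. Suppose $D_m$ is within $\varepsilon$ of $L_1$ for some $m\in[N,2N)$. Then at the preceding grid time $n$, the point $D_n$ is within $C\Lambda\varepsilon$ of $L_1$. By (T3), such points of norm at most $\Lambda$ fill a volume of at most $C\Lambda^C\varepsilon^3$. There are $O(\varepsilon^{-2})$ grid times and $D_n$ has bounded density. The total probability is at most $C\Lambda^C\varepsilon$.

For $L_2$, use spacing $\lceil\varepsilon N\rceil$. If $D_m$ is within $\varepsilon$ of $L_2$, then (6) and $Y+H=Y$ give, at the preceding grid time,
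$$\operatorname{dist}(D_n,L_2)\le\rho:=C\Lambda\sqrt\varepsilon,\qquad\operatorname{dist}(D_n,Y)\le C\Lambda\varepsilon.$$
By (T3), the points of norm at most $\Lambda$ satisfying the first condition are covered by $C(\Lambda/\rho)^{d-2}$ balls of radius $2\rho$. By (T3) applied to $Y$, the second condition leaves volume at most $C\Lambda\varepsilon\rho^{d-1}$ in each ball. The total volume is at most $C\Lambda^C\varepsilon^{3/2}$. There are $O(1/\varepsilon)$ grid times, so the total probability is at most $C\Lambda^C\sqrt\varepsilon$.

Both bounds are summable over powers of two. Together with (5), this proves the second half of Theorem 1. ∎

### 4.3 Proof of Theorem 1: Infinitely Many Visits

Assume (R1) or (R2). Write $x=(u,y)$, where $y$ consists of the deleted coordinates.

*Step 1: Spreading the volume evenly.* For some $R$, the heavy points in $(-R,R)^{d+s}$ project onto a set that contains an open box $U$ of values of $u$. Intersect every $A_\nu$ with this cube. These points remain heavy.

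Let $A_\nu(u)$ be the section in the coordinates $(y,\zeta)$. By Lemma 5, $U$ is covered by the semialgebraic sets
$$\{u\in U:\forall\nu\ge j,\ v(A_\nu(u))\ge1/(j\nu)\},\qquad\{u\in U:\forall\nu\ge j,\ v(A_\nu(u))\le\nu^{-1-\gamma}\},$$
for $j=1,2,\dots$. One of them has nonempty interior. It cannot be of the second kind, since Lemma 5(1) and Fubini's theorem would exclude heavy points over its interior. After shrinking $U$, we therefore have
$$v(A_\nu(u))\ge c/\nu\qquad\text{for all }u\in U\text{ and }\nu\ge\nu_0.\tag{7}$$

*Step 2: A sufficient estimate.* We shall construct Borel sets $B_n\subseteq A_n$ of volume exactly $c_0/n$, for large $n$ and a fixed $c_0>0$, such that
$$\iint\mathbf 1\big[(\Phi_tx+\Theta_t\delta,\zeta)\in B_m\big]\,e^{-c|\delta|}\,d\delta\,d\zeta\le\frac C{mt}\tag{8}$$
whenever $m>n$ and $x$ lies in the projection of $B_n$ to $\mathbb R^d$. Here $e^{-c|\delta|}$ is the weight from Lemma 3(2).

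This suffices. Let $E_n$ be the event $Z_n\in B_n$. Lemma 3 gives $c/n\le\mathbb P(E_n)\le C/n$. With (1) and (8), it also gives
$$\mathbb P(E_n\cap E_m)\le\frac C{n(m-n)}\qquad\text{for }m-n\ge k_0.$$
For closer pairs use the bound $\mathbb P(E_n)$. The numerator in (T6) is at least $c\log^2N$ and the denominator is at most $C\log^2N$. So infinitely many visits have positive probability. By Lemma 4(1), the probability is one.

*Step 3: The case (R2).* By (7), we can cut each section $A_n(u)$, $u\in U$, down to volume exactly $c/n$. Cutting at a threshold in one coordinate does this measurably in $u$. Let $B_n$ be the resulting set.

In (8), integrate first over $\zeta$ and the two coordinates of $\delta$ that correspond to $y$. Both are horizontal, so $\Theta_t$ scales each by $\sqrt t$. The admissible values have volume at most $c/(mt)$. The weight is integrable over the remaining coordinates, and (8) follows.

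*Step 4: The case (R1), choice of a slab.* Now $y$ is a single coordinate. By (7) and semialgebraic choice, there are bounded semialgebraic functions $g(\nu,u)$ and $\ell(\nu,u)>0$ such that
$$\operatorname{vol}A_\nu(u,y)\ge\frac c{\nu\,\ell(\nu,u)}\qquad\text{whenever }0<y-g(\nu,u)<\ell(\nu,u).\tag{9}$$
By (T2), after shrinking $U$, both are analytic in $(\tau,u)$ near $\tau=0$, where $\tau=\nu^{-1/b}$. Put $F_\nu(x)=y-g(\nu,u)$, and let $F_\infty$ be its value at $\tau=0$. The gradient of $F_\nu$ does not depend on $y$. We single out up to three nonzero analytic functions of $u$.

- Write $\ell=\tau^a\psi(\tau,u)$ with $\psi(0,\cdot)\not\equiv0$. The first function is $\psi(0,\cdot)$.
- If all horizontal partial derivatives of $F_\nu$ vanish identically, put $\sigma_\nu=0$. Otherwise let $\sigma_\nu=\tau^e$ be the largest power of $\tau$ that divides all of them. For some horizontal coordinate $i$, the quotient $\partial_iF_\nu/\tau^e$ is not identically zero at $\tau=0$. This gives the second function.
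- Suppose $\sigma_\nu\to0$. Then $H$ is tangent to the hypersurface $\{F_\infty=0\}$ everywhere. The vector field $x\mapsto Kx$ cannot be tangent everywhere as well. If it were, Lie brackets would make every $K^jH$ tangent, contradicting (2). So $\nabla F_\infty(x)\cdot Kx$, restricted to the hypersurface, is a third nonzero function.

Choose $u_0$ at which none of these functions vanishes. Let $Q$ be a small cube around the point of $\{F_\infty=0\}$ above $u_0$. For large $n$, all $m>n$ and all $x,x''\in Q$, we have:

- **(i)** The horizontal gradient of $F_m$ on $Q$ has norm at most $C\sigma_m$. If $\sigma_m>0$, then $|\partial_iF_m|\ge c\sigma_m$ on $Q$.
- **(ii)** If $\sigma_\nu\to0$, then $|\nabla F_m(x'')\cdot Kx|\ge\beta$ for a fixed $\beta>0$.
- **(iii)** $|\nabla F_m|\le C$ on $Q$, and $|F_m(x)-F_n(x)|\le C(n^{-1/b}-m^{-1/b})\le Cn^{-1/b}t$.

Shrink $U$ around $u_0$ and put $\ell_n=c_1n^{-a/b}$ with $c_1$ small. For large $n$ we then have $\ell_n\le\ell(n,u)\le C\ell_n$ on $U$, and the slab
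$$\Sigma_n=\{x=(u,y):u\in U,\ 0<F_n(x)<\ell_n\}$$
lies in $Q$. By (9), we can choose $B_n\subseteq A_n$ over $\Sigma_n$ so that every section in $\zeta$ has volume exactly $c_2/(n\ell_n)$. Then $\operatorname{vol}B_n$ is a constant multiple of $1/n$, and (8) reduces to
$$I:=\int\mathbf 1[\Phi_tx+\Theta_t\delta\in\Sigma_m]\,e^{-c|\delta|}d\delta\le\frac{C\ell_m}t\qquad\text{for }x\in\Sigma_n.\tag{10}$$

*Step 5: Proof of (10).* Suppose every $\delta$ that contributes to $I$ has $|\delta|\ge\rho$. This always holds with $\rho=0$. Integrating first along $y$ gives the first bound below. If $\sigma_m>0$, integrating first along coordinate $i$ and using (i) gives the second:
$$I\le Ce^{-c\rho}\,\ell_m\,t^{-J-1/2},\qquad I\le Ce^{-c\rho}\,\frac{\ell_m}{\sigma_m\sqrt t}.\tag{11}$$

If $\sigma_\nu\equiv1$, the second bound proves (10). So assume $\sigma_\nu\to0$, and fix a small $t_0>0$. For $t\ge t_0$, the first bound proves (10). For $t\le8\ell_m/\beta$, the trivial bound $I\le C$ does.

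It remains to treat $8\ell_m/\beta<t<t_0$. Let $x'=\Phi_tx+\Theta_t\delta\in\Sigma_m$. For small $t_0$ we have $\ell_n\le2\ell_m$, so $|F_m(x')-F_n(x)|<\beta t/4$. On the other hand,
$$x'-x=tKx+\sqrt t\,\delta^0+O(t^2+t^{3/2}|\delta|),\qquad\delta^0\in H.$$
Apply the mean value theorem to $F_m$ on the segment from $x$ to $x'$, and use (i)–(iii). For small $t_0$ and large $n$ this yields
$$\beta t/2\le C(\sigma_m\sqrt t+t^{3/2})\,|\delta|.$$
So (11) holds with $\rho=c\sqrt t/(\sigma_m+t)$. If $\sigma_m\le t$, its first bound gives
$$I\le C\ell_m\,t^{-J-1/2}e^{-c/\sqrt t}\le C\ell_m.$$
If $\sigma_m>t$, its second bound gives
$$I\le\frac{C\ell_m}t\cdot\frac{\sqrt t}{\sigma_m}e^{-c\sqrt t/\sigma_m}\le\frac{C\ell_m}t.$$
This proves (10) and completes the proof of Theorem 1. ∎

## 5 Algorithmic Termination Analysis

### 5.1 From Guards to Semialgebraic Families

Let $q$ be a polynomial whose sign is tested by the guard. By Lemma 2, for $n\ge n_0$,
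$$q(X_n)=\sum_\lambda\lambda^np_\lambda(\iota,S_0,\sqrt n,Z_n),\tag{12}$$
with finitely many distinct $\lambda>0$ and computable polynomials $p_\lambda$. Let $\mathcal G_n(\iota,w,z)$ be the guard obtained from these expressions by writing $w$ for $S_0$ and $z$ for $Z_n$.

For given $(\iota,w)$, the *leading part* of $q$ is $p_\lambda(\iota,w,\cdot,\cdot)$ for the largest $\lambda$ at which this polynomial is nonzero. It is zero if there is no such $\lambda$. Replace each $q$ in the guard by its leading part evaluated at $(\sqrt\nu,z)$. Let $A_\nu(\iota,w)$ be the set of $z$ that falsify the resulting formula. The choice of leading parts is a finite case distinction on polynomial equations in $(\iota,w)$. So this family is effectively semialgebraic in $(\iota,w,\nu,z)$.

**Lemma 6 (Removing exponentials).** *Fix $\iota$ and $w$. Almost surely, for all large $n$, $\ \mathcal G_n(\iota,w,Z_n)$ is false if and only if $Z_n\in A_n(\iota,w)$.*

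*Proof.* Let $p$ be a nonzero leading part. For large $n$, some coefficient of the polynomial $p(\sqrt n,\cdot)$ has absolute value at least $c$. By Lemma 3, (T4) and the Borel–Cantelli lemma, there is a constant $C$ such that almost surely $|Z_n|\le n$ and $|p(\sqrt n,Z_n)|\ge n^{-C}$ for all large $n$. The terms with smaller $\lambda$ are then exponentially smaller than the leading term and do not affect the sign. If the leading part is zero, the whole expression vanishes. ∎

### 5.2 The Decision Procedure

> **Algorithm 1: Deciding AST**
>
> **Input:** A noise-affine loop and an inductive set $I$, semialgebraic over $\mathbb A$.
>
> 1. Compute the closed form of Lemma 2.
> 2. Compute the family $A_\nu(\iota,w)$ from (12).
> 3. Compute its heavy set $L(\iota,w)$ from (4).
> 4. Let $\mathit{Test}(\iota,w)$ be a formula stating that $L(\iota,w)$ satisfies (R1) or (R2).
> 5. Compute $\mathit{Rec}=\{\iota:\{w:\neg\mathit{Test}(\iota,w)\}\text{ has empty interior}\}$.
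> 6. Return whether $I\subseteq\mathit{Rec}$.

**Theorem 2 (Correctness of Algorithm 1).** *For every noise-affine loop with regular noise, $\mathit{Rec}$ is exactly the set of recurrent inputs. Algorithm 1 terminates, and it returns true if and only if the loop is AST on all inputs in $I$. In particular, AST on all real inputs is decidable for these loops, and the answer is the same for all regular noise distributions.*

*Proof.* Steps 3–6 are applications of quantifier elimination, so the algorithm terminates. It does not use the noise distribution.

Fix $\iota$. Let $\mathcal T_w$ be the tail set of sequences $(z_n)$ that satisfy $\mathcal G_n(\iota,w,z_n)$ for all large $n$. By (12), $\iota$ is recurrent if and only if $\mathbb P(Z\in\mathcal T_{S_0})=0$. By Lemma 4(2), this means that $\mathbb P(Z\in\mathcal T_w)=0$ for almost every $w$. By Lemma 6 and Theorem 1, the equation $\mathbb P(Z\in\mathcal T_w)=0$ is equivalent to $\mathit{Test}(\iota,w)$.

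The set of $w$ that fail the test is semialgebraic, so it is null exactly when its interior is empty. Hence $\iota$ is recurrent if and only if $\iota\in\mathit{Rec}$. Lemma 1 completes the proof. ∎

**Example 2 (Figure 1).** Write $D^{l,i}$ for coordinate $i$ of the block $D^l$. In these four loops the heavy set does not depend on the input.

- In (a), $A_n$ is a disc of area $\pi/n$ whose center tends to zero. So $L=\{0\}\subseteq\mathbb R^2$ and (R2) holds.
- In (b), $A_n$ is a slab of width about $2/n$, and $L=\{D^{1,1}=0\}$. So (R1) holds. With the guard $y^4>k$, the width has order $n^{-5/4}$ and $L$ is empty.
- In (c), $A_n$ is a tube of codimension two with radius of order $n^{-1/4}$. Here $L=\{D^{0,1}=0,\ D^{0,2}=D^{1,2}\}\subseteq\mathbb R^4$. Deleting the horizontal coordinates leaves all of $\mathbb R^2$, so (R2) holds.
- In (d), the tube has the same order of size, but $L=\{D^{0,1}=D^{1,2}=0\}$. Deleting the horizontal coordinates leaves a line. Both conditions fail, and no input is recurrent.

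### 5.3 A Single Input

Call a noise-affine loop *fully noisy* if the update of each random variable has a summand $\xi^i$ that occurs nowhere else in the body.

**Corollary 1.** *For fully noisy loops with regular noise, AST on a given input $\iota\in\mathbb A^M$ is decidable.*

*Proof.* Let $G_n$ be the set of values of the random variables that satisfy the guard, given the deterministic variables at time $n$. We claim that the loop is AST on $\iota$ exactly when $\iota$ falsifies the guard, or some $G_n$ with $n\ge1$ has empty interior, or $\iota\in\mathit{Rec}$.

The random variables at times $1,\dots,N$ have an everywhere positive joint density. So each of the three conditions implies AST. Suppose none holds. Since $\iota$ is not recurrent, there are $N\ge1$ and a set $Y$ of positive volume such that the loop survives with positive probability from each value in $Y$ at time $N$. The set $G_1\times\dots\times G_{N-1}\times Y$ has positive probability, so the loop is not AST on $\iota$.

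It remains to decide the second condition. Emptiness of the interior of $G_n$ is a semialgebraic condition on the deterministic variables. By Lemma 2, it eventually depends on the signs of finitely many exponential polynomials in $n$ with algebraic coefficients and positive algebraic bases. These signs are constant from a computable index on, and the earlier times can be checked one by one. ∎

## 6 Limits of Decidability

Theorem 2 assumes regular noise, affine dependence on the noise, and an inductive set of inputs. None of the three assumptions can simply be removed.

**Theorem 3 (Undecidability).** *The following problems are undecidable.*

1. *AST and PAST, on a given input or on all real inputs, for loops with linear updates, additive fair coins and a single strict polynomial inequality as guard. With a given input, these are Prob-solvable loops in the sense of [21].*
2. *AST on all real inputs, for loops whose updates are linear in the variables and quadratic in standard Gaussian noise.*
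3. *AST on a given rational input, for noise-affine loops with standard Gaussian noise.*

*Proof.* It is undecidable whether a polynomial $P\in\mathbb Z[t_1,\dots,t_k]$ has a root in the positive integers [18]. Given $P$, use for each $i\le k$ the assignments
$$p_i:=p_i/2+c_i;\qquad q_i:=q_i/2+p_i;\qquad r_i:=r_i/2+q_i,\tag{13}$$
where the random values $c_i$ are specified below.

Call a state *valid* if each triple $(p_i,q_i,r_i)$ equals $\int(1,\,a,\,a(a+1)/2)\,d\omega_i(a)$ for a nonzero, finitely supported, nonnegative measure $\omega_i$ on the positive integers. The all-ones state is valid. Executing (13) shifts $\omega_i$ by one, halves it, and adds mass $c_i$ at $1$. So validity is preserved when all $c_i\ge0$.

The means of the normalized measures and the sum of their variances are
$$\mu_i=q_i/p_i,\qquad V=\sum_i\big((2r_i-q_i)/p_i-\mu_i^2\big).$$
Compute a polynomial $B\ge1$ with $|\nabla P(t')|\le B(t)$ whenever $|t'-t|\le1$. For $e$ large enough,
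$$\Gamma=(p_1\cdots p_k)^e\big(P(\mu)^2+B(\mu)^2V-\tfrac14\big)$$
is a polynomial in the program variables. It has two properties.

*(A) If $P$ has no root, then $\Gamma>0$ in every valid state.* Suppose $\Gamma\le0$ in a valid state. The product of the supports contains a point $a$ with $|a-\mu|\le\sqrt V\le\frac12$. Then $|P(a)|\le|P(\mu)|+B(\mu)\sqrt V\le1/\sqrt2$. Since $P(a)$ is an integer, it is zero.

*(B) If $P$ has a root $a$, then for every $R$ there is a finite $0/1$ pattern for the $c_i$ that leads from every state of norm at most $R$ to a state with $\Gamma<0$. All sufficiently close real patterns do the same.* Use $N$ iterations, with $c_i=1$ in iteration $N+1-a_i$ and $c_i=0$ otherwise. From the zero state, this produces a point mass of weight $2^{1-a_i}$ at each $a_i$, and there $\Gamma<0$. The linear part of (13) has spectral radius $1/2$. So the contribution of the starting state tends to zero uniformly as $N\to\infty$, and continuity gives (B).

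(1) Let the $c_i$ be fair coins in $\{0,1\}$. The first assignment is then $p_i:=p_i/2+1\ [1/2]\ p_i/2$. Use the guard $\Gamma>0$. If $P$ has no root, the loop never stops on the all-ones input, by (A). Suppose $P$ has a root. On any input the free run stays in a fixed ball. By (B), every block of $N$ iterations stops the loop with conditional probability at least $2^{-kN}$. So the loop is PAST on all inputs. This one reduction covers all four problems.

(2) Let $c_i$ be the square of a standard Gaussian, and keep the guard. The case without a root is unchanged. Suppose there is a root. On any input, $\sup_n\mathbb E|X_n|<\infty$, so by Fatou's lemma the free run almost surely visits some ball infinitely often. By (B), from each ball the probability of reaching $\Gamma<0$ within a fixed time is bounded below. The conditional Borel–Cantelli lemma gives AST.

(3) Make $c_0,\dots,c_k$ program variables that receive fresh standard Gaussians. Then execute $y:=y+1+c_0$ and (13). After an iteration, $y-1-c_0$ is the previous value of $y$. Use the guard
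$$(y-1-c_0>0)\ \vee\ \Big(\bigwedge_{i=1}^kc_i>0\ \wedge\ (y\le0\vee\Gamma<0)\Big).$$
Start with $y=c_0=0$ and all other variables equal to one.

If $P$ has no root, induction and (A) show that the state is valid and $y\le0$ for as long as the guard has held. Each iteration then needs $c_1>0$ to continue, so the loop is AST.

If $P$ has a root, then with positive probability $c_1,\dots,c_k$ are positive and close to the pattern in (B), while $y$ first becomes positive in the last iteration of the pattern. The guard holds up to that time. Afterwards $y$ has positive drift, so it stays positive forever with positive probability. The loop is therefore not AST. ∎

## 7 Related Work

**Proof rules and their automation.** AST is undecidable for general probabilistic programs [14]. Martingale rules such as [5, 19] give sufficient conditions, and [21, 22] automate them for Prob-solvable loops. The rules of [21] need to hold only eventually, and recurrent inputs express the same focus on long-run behavior. Those methods also apply to PAST, to discrete noise and to products of random variables, which Theorem 2 does not cover. Winkler and Kovács [27] give sufficient conditions for PAST of one-dimensional walks with polynomially growing steps.

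**Decision procedures.** Lemma 1 is the probabilistic form of the standard reduction to eventual non-termination [8, 26]. The selection of leading exponentials in Section 5.1 also follows [8]. Giesl, Giesl and Hark [9] decide AST and PAST for constant increments and one linear guard. Meyer and Giesl [20] decide universal PAST for a random choice between two commuting diagonalizable matrices under linear guards. Kordabad, Majumdar, Motwani and Soudjani [17] give spectral conditions for almost sure reachability of bounded open targets in linear systems with additive noise. The last two works allow spectra that our triangular loops exclude. None of these probabilistic results treats general polynomial guards.

**Recurrence of sets.** Dvoretzky and Erdős [7] studied visits of random walks to growing balls. Wiener-type tests [13, 3] characterize recurrent sets through infinitely many capacities, and so do not directly yield algorithms. For semialgebraic families, Theorem 1 replaces them by a finite geometric condition. Its proof uses several classical ideas: covering and second-moment arguments, the martingale–coboundary decomposition [10] in Lemma 2, Shepp's analysis of translated product measures [25] in Lemma 4, and the bracket condition of [12] in Section 4.3.

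**Undecidability.** Hilbert's tenth problem has been used for linear loops with polynomial guards over the integers [28] and for higher-order probabilistic programs [15]. Encoding integers by a real inequality that is tight only at discrete points appears in the work of Hatami and Norine [11]. In Theorem 3, nonnegativity of the variance plays this role.

## 8 Conclusion

Whether termination of triangular polynomial loops stays decidable under randomness depends on the kind of randomness. If regular noise enters affinely, AST on all real inputs is decidable for every polynomial guard, and the answer does not depend on the noise law. Fair coins or squared Gaussians make the same question undecidable.

Several questions remain open. We do not decide PAST for noise-affine loops with regular noise. Theorem 3 does not rule out a procedure for special nonlinear classes, such as loops in which every random variable is a martingale. Finally, Algorithm 1 uses nested quantifier elimination, and we have neither implemented it nor optimized its complexity.
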